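\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Dcal}{\widehat\Delta_{\mathrm{cal}}}
\DeclareMathOperator{\Var}{Var}

\title{A Counting Proof of FDR Control\\ for Denoised Conformal Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoised Conformal Alignment selects reliable treatment effect predictions among $m$ candidates, using proxy errors on $n$ calibration units. Lu, Chi and Zhang state that its false discovery rate (FDR) is asymptotically at most the target level $\alpha$. Their proof uses a condition that their statement omits: $m$ times the expected mislabeling rate must tend to zero. Without that condition the statement is false, and we give examples in which the FDR tends to one. With it, we prove the theorem from first principles in under a page, by one counting argument and a union bound. The proof gives the stronger bound $\FDR\le\alpha+\min\{n,m\}\,\delta$, where $\delta$ is the probability that a unit is unreliable but is labeled reliable. Ties need no separate treatment, and the factor $\min\{n,m\}$ has the optimal order.
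\end{abstract}

\section{Introduction}
\label{sec:intro}

A model for the conditional average treatment effect (CATE) can be accurate for some individuals and badly wrong for others. A practitioner who acts on its predictions would like a shortlist on which large errors are rare. When errors can be observed on a calibration sample, conformal selection provides one \citep{jin2023,gui2024}: the Benjamini--Hochberg (BH) procedure \citep{bh1995}, applied to conformal $p$-values, controls the false discovery rate (FDR). CATE errors cannot be observed. This raises the question: \emph{how much of the guarantee survives when calibration uses proxies for the errors?}

\citet{lu2026} address it with Denoised Conformal Alignment (DCA). Their main result, Theorem~4.6, asserts that $\limsup\FDR\le\alpha$. Its proof introduces an auxiliary score and two families of auxiliary $p$-values, runs a seven-step leave-one-out analysis with the true errors, and treats ties separately. It then revisits the analysis with perturbed $p$-values to obtain
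\begin{equation}
\label{eq:oldbound}
\FDR\le\alpha+m\,\E[\Dcal],
\end{equation}
where $m$ is the number of candidates and $\Dcal$ is the fraction of calibration units that the proxy mislabels. The last step, in their Appendix~B.6, restricts to growth regimes in which
\begin{equation}
\label{eq:regime}
m\,\E[\Dcal]\to0.
\end{equation}

Condition~\eqref{eq:regime} is absent from the printed theorem and does not follow from its hypotheses. \emph{Read without it, the theorem is false}, so we cannot prove that reading. We prove the theorem in every regime covered by the original proof, and under weaker assumptions.

The proof does not compare proxy $p$-values with oracle $p$-values. The procedure controls the FDR for whichever labels it is calibrated on, so it suffices to ask whether the proxy would miss any unreliable candidate. To prove control for arbitrary labels, we place each of $n+1$ units in the first test position and count the runs in which that unit is falsely selected. The statement for arbitrary labels is known, and the count builds on earlier swap arguments; Appendix~\ref{app:related} gives the credits and compares the proofs.

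The contributions are the following.

\noindent (i) We give a short, self-contained proof of asymptotic FDR control for DCA. It uses no auxiliary $p$-values or e-values, no positive dependence theory, and no martingale.

\noindent (ii) We strengthen \eqref{eq:oldbound}. The factor $m$ becomes $\min\{n,m\}$, and only mislabeling in one direction is charged.

\noindent (iii) We refute the printed statement, show that the new factor has the optimal order, and record what the printed hypotheses do imply.

\section{Preliminaries and Problem Formulation}
\label{sec:problem}

We use the setting of \citet{lu2026}. A unit has covariates $X$, a treatment $T\in\{0,1\}$, potential outcomes $Y(0),Y(1)$, and an observed outcome $Y=Y(T)$. Let $\mathcal P$ be the law of $(X,T,Y)$, and put
\begin{gather*}
\tau(x)=\E[Y(1)-Y(0)\mid X=x],\\
\mu_t(x)=\E[Y\mid X=x,T=t],\qquad e(x)=\Prob(T=1\mid X=x).
\end{gather*}
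Units $1,\dots,n$ form the calibration sample. Units $n+1,\dots,n+m$ are the test candidates, for which only $X$ is observed. We write $[m]=\{1,\dots,m\}$.

Given a predictor $\hat\tau$ and a tolerance $c>0$, unit $i$ has error $A_i=|\hat\tau(X_i)-\tau(X_i)|$ and is \emph{unreliable} if $A_i\ge c$. For a selected set $\cS\subseteq[m]$, define
\[
\FDP(\cS)=\frac{\#\{j\in\cS:A_{n+j}\ge c\}}{|\cS|\vee1},
\qquad \FDR(\cS)=\E[\FDP(\cS)].
\]

\noindent\textbf{Objective.} Compare $\FDR(\cS)$ with a fixed level $\alpha\in(0,1)$ when $\cS$ is the output of DCA.

\section{Methodology: DCA with General Labels}
\label{sec:method}

\subsection{Stage 1: Proxy errors}

Separate training data supply estimates $\hat\mu_0,\hat\mu_1,\hat e$, a variance model $\widehat V$, a coefficient $\rho\in[0,1]$, and a score function $g$. The doubly robust pseudo-outcome and the denoised proxy error are
\begin{align*}
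\phi_i&=\hat\mu_1(X_i)-\hat\mu_0(X_i)
+\frac{T_i(Y_i-\hat\mu_1(X_i))}{\hat e(X_i)}
-\frac{(1-T_i)(Y_i-\hat\mu_0(X_i))}{1-\hat e(X_i)},\\
\check A_i&=\sqrt{\max\{(\hat\tau(X_i)-\phi_i)^2-\rho\widehat V(X_i),\,0\}}.
\end{align*}
\citet{lu2026} take $\hat\tau$ to be a \emph{fixed} black box in their problem formulation, and the \emph{plug-in} predictor $\hat\mu_1-\hat\mu_0$ in their Algorithm~1. We cover both.

\subsection{Stage 2: Calibration and selection}

For any scores $s_i$ and labels $L_i\in\{0,1\}$, set
\begin{equation}
\label{eq:p}
p(t)=\frac{1+\sum_{i=1}^nL_i\one\{s_i\le t\}}{n+1},
\qquad p_j=p(s_{n+j})\quad(j\in[m]).
\end{equation}
Let $\hat k$ be the largest $k\in\{0,\dots,m\}$ such that at least $k$ of the $p_j$ are at most $\alpha k/m$. BH returns $\cS(L)=\{j:p_j\le\alpha\hat k/m\}$. Maximality gives $|\cS(L)|=\hat k$, and hence:
\begin{itemize}
\item[(B1)] every selected $p$-value is at most $\alpha|\cS(L)|/m$;
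\item[(B2)] if at least $k$ of the $p$-values are at most $\alpha k/m$, then $|\cS(L)|\ge k$.
\end{itemize}
DCA is the case $s_i=g(X_i)$ and $L_i=\one\{\check A_i\ge c\}$. From now on $\cS$ denotes its output.

\section{Theoretical Analysis}
\label{sec:theory}

The analysis has four parts: (i) exact control for arbitrary labels (Lemma~\ref{lem:count}); (ii) the cost of proxy labels (Proposition~\ref{prop:finite}); (iii) the main theorem (Theorem~\ref{thm:main}); and (iv) the need for its growth condition (Section~\ref{sec:barrier}). The first three parts do not depend on the fourth. All proofs are in Appendix~\ref{app:proofs}.

\medskip
\noindent\textbf{Assumptions.} The main theorem uses only the sampling model.

\begin{assumption}[Sample splitting]
\label{as:split}
Conditional on the training data, the calibration triples are i.i.d.\ from $\mathcal P$. The test covariates are i.i.d.\ from the $X$-marginal of $\mathcal P$ and independent of those triples. The fitted functions and the constants $c,\rho$ are determined by the training data.
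\end{assumption}

This is the super-population model of \citet{lu2026} together with their Assumption~4.1. Their remaining hypotheses, Assumptions~2.1, 4.2 and~4.3, appear only in Section~\ref{sec:barrier}. In all limits, the training samples grow with $n$.

\begin{assumption}[Identification, consistency, and no boundary mass]
\label{as:rest}
(a) $\{Y(0),Y(1)\}\perp T\mid X$, and $\eta\le e\le1-\eta$ for some $\eta>0$.
(b) The norms $\|\hat\mu_t-\mu_t\|_2$, $\|\hat e-e\|_2$ and $\|\widehat V-\Var(\phi\mid X)\|_2$ are $o_p(1)$.
(c) $\Prob(A_1=c)=0$.
\end{assumption}

\subsection{Finite-sample FDR control for arbitrary labels}

Write $Q(L)=\sum_{j\in\cS(L)}L_{n+j}\big/(|\cS(L)|\vee1)$. This is the false discovery proportion when the same labels are used for calibration and for evaluation.

\begin{lemma}[Control for the calibrated labels]
\label{lem:count}
If the pairs $(s_i,L_i)$, $i\in[n+m]$, are exchangeable, then $\E[Q(L)]\le\alpha$.
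\end{lemma}

This is the conformal selection guarantee of \citet{jin2023} in binary-label form. Our proof permits ties and uses only the ordering of the scores. It therefore also covers randomized tie-breaking: take $s_i=(g(X_i),U_i)$, with independent uniforms $U_i$, in lexicographic order.

\subsection{Finite-sample cost of proxy labels}

Call unit $i$ \emph{missed} if $\check A_i<c\le A_i$, and define
\[
\delta=\Prob(\check A_1<c\le A_1),\qquad
\Dcal=\frac1n\sum_{i=1}^n\big|\one\{\check A_i\ge c\}-\one\{A_i\ge c\}\big|.
\]
A missed unit is mislabeled, so $\delta\le\E[\Dcal]$.

\begin{proposition}[One-sided mislabeling bound]
\label{prop:finite}
Under Assumption~\ref{as:split}, for all $n,m\ge1$,
\[
\FDR(\cS)\le\alpha+\min\{n,m\}\,\delta.
\]
The bound also holds with both $\FDR(\cS)$ and $\delta$ computed conditionally on the training data.
\end{proposition}

This implies \eqref{eq:oldbound}. It also shows that labeling reliable units as unreliable costs nothing in validity, however often it happens.

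\subsection{Asymptotic FDR control}

\begin{theorem}[Asymptotic FDR control for DCA]
\label{thm:main}
Under Assumption~\ref{as:split},
\[
\limsup_{n,m\to\infty}\FDR(\cS)\le\alpha
\]
along every growth regime with $\min\{n,m\}\,\delta\to0$. In particular, this holds along every regime with $m\,\E[\Dcal]\to0$.
\end{theorem}

The last sentence is Theorem~4.6 of \citet{lu2026} with the condition imposed in its proof. The first assertion is stronger: if $n\delta\to0$, for example, the test pool may grow arbitrarily fast.

\subsection{Barriers to removing the growth condition}
\label{sec:barrier}

Lemma~B.6 of \citet{lu2026} takes $\check A_i\to A_i$ in probability to be a consequence of nuisance consistency. But $\phi_i$ contains the noise of a single outcome, which no amount of training removes. Subtracting its variance corrects the mean of the squared proxy error and leaves the fluctuations in place.

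\begin{proposition}[The printed statement is false]
\label{prop:false}
For every $\alpha\in(0,1)$ there is a model with bounded outcomes, a fixed predictor and exact nuisance functions that satisfies Assumptions~\ref{as:split} and~\ref{as:rest}, and in which $\FDR(\cS)\to1$ as $n\to\infty$. The convergence is uniform in $m$, $\rho$ and $g$.
\end{proposition}

One might try to rescue the statement by assuming $\check A_i\to A_i$ outright, or by allowing only the plug-in predictor. Neither is enough.

\begin{proposition}[Sharpness of the growth condition]
\label{prop:sharp}
Fix $\alpha,\rho\in(0,1)$. Let $m=m_n$ and $\varepsilon=\varepsilon_n\in(0,1)$ satisfy $\varepsilon\to0$ and $\min\{n,m\}\,\varepsilon\to\infty$. There are a model and a sequence of fitted functions satisfying Assumptions~\ref{as:split} and~\ref{as:rest} for which $\delta=\varepsilon$ and $\FDR(\cS)\to1$. One may additionally require either of the following:
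\begin{itemize}
\item[(a)] $\hat\tau$ is fixed and $\Prob(\check A_1\ne A_1)=\varepsilon$;
\item[(b)] $\hat\tau=\hat\mu_1-\hat\mu_0$.
\end{itemize}
\end{proposition}

Thus no factor $1\le f_n=o(\min\{n,m\})$ can replace $\min\{n,m\}$ in Proposition~\ref{prop:finite}: take $\varepsilon=(f_n\min\{n,m\})^{-1/2}$. The printed hypotheses do give control if one specifies the order of limits or modifies the procedure.

\begin{proposition}[What the printed hypotheses imply]
\label{prop:repair}
Let Assumptions~\ref{as:split} and~\ref{as:rest} hold.
\begin{itemize}
\item[(a)] For the plug-in predictor, $\delta\to0$. Hence $\limsup_{m\to\infty}\limsup_{n\to\infty}\FDR(\cS)\le\alpha$.
\item[(b)] Let $\hat\tau$ be fixed or plug-in, and fix $\gamma\in(0,1]$. Put $A_i'=|(\hat\tau-\hat\mu_1+\hat\mu_0)(X_i)|$ and $L_i=\one\{\check A_i\vee A_i'\ge c\}$. Let $\cS^\gamma=\cS(L)$ if $|\cS(L)|\ge\gamma m$, and $\cS^\gamma=\emptyset$ otherwise. Then $\limsup_{n\to\infty}\sup_m\FDR(\cS^\gamma)\le\alpha$.
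\end{itemize}
\end{proposition}

\section{Discussion and Limitations}

The validity of DCA rests on exchangeability and on the rarity of missed units. The formula for the proxy enters only through $\delta$. For fixed fitted functions with $\widehat V\ge0$, this probability is nondecreasing in $\rho$, so denoising never improves the bound, whatever it gains in power.

The condition $\min\{n,m\}\,\delta\to0$ is demanding when outcomes are noisy. Our examples show that it cannot simply be dropped, but they are worst cases and do not determine the FDR in a given application. We make no claims about power, including that of the modified procedure, or about covariate shift.

\appendix

\section{Related Work}
\label{app:related}

We know of no treatment of the DCA theorem other than that of \citet{lu2026}. A proof could also be assembled from the conformal selection literature, so we compare with that route as well.

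\medskip
\noindent\textbf{Proofs of conformal FDR control.}
Guarantees like Lemma~\ref{lem:count} have been proved in four main ways. \citet{bates2023} establish positive regression dependence and invoke \citet{by2001}; Theorem~2.3 of \citet{jin2023} builds on this. \citet{weinstein2017} and \citet{mary2022} use martingales and optional stopping. Theorem~2.6 of \citet{jin2023} uses modified leave-one-out $p$-values and conditional uniformity of ranks, and this is the proof that \citet{lu2026} adapt. Finally, one can build e-values from a permutation-invariant threshold, prove their validity, and apply the e-BH theorem, as in \citet{bai2026}. To recover the lemma that way, one must also relate the e-BH output to the BH output. Our proof works directly with (B1) and (B2) and needs none of these intermediate constructions.

\medskip
\noindent\textbf{Swapping and counting.}
The invariance that we exploit also underlies the last two approaches. Stability of a selection threshold under swaps appears in \citet{barber2020} for knockoffs and in \citet{jinren2024} for conformal selection. Bounding the number of exceptional indices deterministically and then averaging is a standard conformal technique, used for example by \citet{barber2021}. Our simplification is to combine the two at one extremal score, which bounds the number of false selections from above and the selection sizes from below.

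\medskip
\noindent\textbf{Selection with imperfect labels.}
The closest precedent for Proposition~\ref{prop:finite} is \citet{leclerc2026}. They also begin from exact control for the noisy labels, which they quote from \citet{jin2023}, and they pass to the true labels under a symmetric flip model. \citet{yu2026} correct for contaminated responses, and \citet{liu2026} calibrate selection on treatment effect pseudo-outcomes. Under distribution shift, \citet{choi2026} shows that the whole pool is selected when the calibration null fraction is below $\alpha$, and that contamination of order one over the number of calibration nulls can push the FDR close to one. Propositions~\ref{prop:false} and~\ref{prop:sharp} realize these two mechanisms within the hypotheses of DCA, where there is no shift.

\section{Proofs for Section~\ref{sec:theory}}
\label{app:proofs}

Sections~\ref{app:count}--\ref{app:main} contain the entire proof of the main theorem.

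\subsection{Proof of Lemma~\ref{lem:count}: counting false selections}
\label{app:count}

\begin{proof}
For $i\in[n+1]$, let \emph{run $i$} be the procedure applied after exchanging units $i$ and $n+1$, and let $\cS_i$ be its output. In this run, unit $i$ is the first candidate and the units $[n+1]\setminus\{i\}$ calibrate. Put
\[
W=\{i\in[n+1]:L_i=1,\ 1\in\cS_i\}.
\]
By exchangeability, the $m$ candidates contribute equally to $\E[Q(L)]$, and all $n+1$ runs have the same law. Therefore
\begin{equation}
\label{eq:average}
\E[Q(L)]
=m\,\E\left[\frac{L_{n+1}\one\{1\in\cS(L)\}}{|\cS(L)|\vee1}\right]
=\frac{m}{n+1}\,\E\left[\sum_{i\in W}\frac1{|\cS_i|}\right].
\end{equation}

Fix the data and suppose $W\ne\emptyset$. Let $t$ be the largest score selected in any run $i\in W$, and let $k$ be the number of selections in one such run that selects $t$. Every $i\in W$ has $L_i=1$ and $s_i\le t$. So all runs $i\in W$ have the same number of candidates with score at most $t$, and by \eqref{eq:p} they have the same value
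\[
p(t)=\frac{\#\{\ell\in[n+1]:L_\ell=1,\ s_\ell\le t\}}{n+1}\ \ge\ \frac{|W|}{n+1}.
\]
In the chosen run, at least $k$ candidates have score at most $t$, and $p(t)\le\alpha k/m$ by (B1). Both facts thus hold in every run $i\in W$. Since $p$ is nondecreasing, (B2) gives $|\cS_i|\ge k$. Hence
\[
\sum_{i\in W}\frac1{|\cS_i|}\le\frac{|W|}{k}\le\frac{(n+1)\,p(t)}{k}\le\frac{(n+1)\,\alpha}{m}.
\]
The sum is zero when $W=\emptyset$, so \eqref{eq:average} is at most $\alpha$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}: a union bound}

\begin{proof}
Condition on the training data. Independently for each candidate, draw an unobserved pair $(T,Y)$ from its conditional law given $X$ under $\mathcal P$. This leaves $\cS$ unchanged and makes the triples $(s_i,A_i,\check A_i)$, $i\in[n+m]$, i.i.d.

Let $L_i=\one\{\check A_i\ge c\}$, so that $\cS=\cS(L)$. If no candidate is missed, every unreliable candidate has label $1$. Thus
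\[
\FDP(\cS)\le Q(L)+\one\{\text{some candidate is missed}\}.
\]
Lemma~\ref{lem:count} and a union bound give $\FDR(\cS)\le\alpha+m\delta$.

Next let $L_i'=\one\{\check A_i\vee A_i\ge c\}$, which gives every unreliable unit label $1$. If no calibration unit is missed, then $\cS=\cS(L')$. Thus
\[
\FDP(\cS)\le Q(L')+\one\{\text{some calibration unit is missed}\},
\]
and likewise $\FDR(\cS)\le\alpha+n\delta$. Averaging over the training data gives the unconditional bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: passing to the limit}
\label{app:main}

\begin{proof}
By Proposition~\ref{prop:finite}, $\FDR(\cS)-\alpha\le\min\{n,m\}\,\delta\le m\,\E[\Dcal]$. Take upper limits.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:false} and~\ref{prop:sharp}: counterexamples}

\textbf{A common model.}
Let $X\sim\mathrm{Unif}[0,1]$, $T\sim\mathrm{Bernoulli}(1/2)$, and a bounded mean-zero variable $\xi$ be independent. Set $Y(1)=\xi/2$, $Y(0)=-\xi/2$ and $c=1$, and draw all units independently. Then $\mu_0=\mu_1=\tau=0$, and Assumptions~\ref{as:split} and~\ref{as:rest}(a) hold. Take $\hat e=1/2$ and $\hat\mu_1=-\hat\mu_0=h$. For any function $h$,
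\[
\phi=2h(X)+2T\big(\xi/2-h(X)\big)-2(1-T)\big(-\xi/2+h(X)\big)=\xi.
\]
In each example below $A_i\in\{0,2\}$, so Assumption~\ref{as:rest}(c) holds.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Put $q=\alpha/2$. Let $\xi=2$ with probability $1-q$, and $\xi=-2(1-q)/q$ otherwise. Take $h=0$ and $\widehat V=\Var(\xi)$, so that all nuisance functions are exact. Take $\hat\tau\equiv2$.

Every unit has $A_i=2$ and is unreliable, yet $\check A_i=0$ whenever $\xi_i=2$. Hence, for all $m$, $\rho$ and $g$,
\[
\max_{j\in[m]}p_j\le\frac{1+\#\{i\in[n]:\xi_i\ne2\}}{n+1}.
\]
The right side converges in probability to $\alpha/2$. Whenever it is at most $\alpha$, (B2) gives $\cS=[m]$, and so $\FDP(\cS)=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $B=[0,\varepsilon]$, and let $\xi=\pm\sigma$ with equal probabilities. In the two cases choose
\[
\text{(a)}\ \ \sigma=0,\ h=0,\ \hat\tau\equiv2;
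\qquad
\text{(b)}\ \ \sigma=\frac{2}{\sqrt{1-\rho}},\ h=\one_B,\ \hat\tau=2\cdot\one_B.
\]
Set $\widehat V=(2+\sigma)^2/\rho$ on $B$ and $\widehat V=\sigma^2$ elsewhere. The nuisance errors are uniformly bounded and vanish outside $B$. Their $L^2$ norms are $O(\sqrt\varepsilon)$, so Assumption~\ref{as:rest}(b) holds.

In both cases $A_i=2$ and $\check A_i=0$ when $X_i\in B$, while $\check A_i=2$ when $X_i\notin B$. Thus $\delta=\varepsilon$, and the additional requirement (a) or (b) holds. Let $g=2\cdot\one_{B^c}$, which is the exact regression of $\check A$ on $X$.

Let $K\sim\mathrm{Bin}(m,\varepsilon)$ be the number of candidates in $B$. Each has $p$-value $1/(n+1)$. Because $m\varepsilon\to\infty$ and $n\varepsilon\to\infty$, Chebyshev's inequality shows that with probability tending to one,
\[
\frac{\alpha K}{m}\ge\frac{\alpha\varepsilon}{2}\ge\frac1{n+1}.
\]
On this event $|\cS|\ge K\ge1$ by (B2). The other candidates share the $p$-value
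\[
\frac{1+\#\{i\in[n]:X_i\notin B\}}{n+1},
\]
which tends to one in probability. By (B1), none of them is selected when this value exceeds $\alpha$. So $\FDP(\cS)=1$ with probability tending to one.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:repair}: control under the printed hypotheses}

\begin{proof}
Assumption~\ref{as:rest}(a) gives $\tau=\mu_1-\mu_0$. Put $D=|(\hat\mu_1-\hat\mu_0-\tau)(X_1)|$. Then $D\to0$ in probability, by Assumption~\ref{as:rest}(b), Markov's inequality conditional on the training data, and bounded convergence.

(a) Here $A_1=D$, so $\delta\le\Prob(D\ge c)\to0$. Apply Proposition~\ref{prop:finite} for each fixed $m$.

(b) Let $\delta'=\Prob(A_1'<c\le A_1)$. For the plug-in predictor, $\delta'\le\Prob(D\ge c)\to0$. For a fixed predictor, the law of $A_1$ does not depend on $n$, and $|A_1-A_1'|\le D$. So for each $u>0$,
\[
\delta'\le\Prob(c\le A_1<c+u)+\Prob(D>u).
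\]
Letting $n\to\infty$ and then $u\downarrow0$ gives $\delta'\to0$ by Assumption~\ref{as:rest}(c).

Give the candidates unobserved outcomes as in the proof of Proposition~\ref{prop:finite}. Let $M$ count the unreliable candidates with label $L_{n+j}=0$, so that $\E[M]\le m\delta'$. By the definition of $\cS^\gamma$,
\[
\FDP(\cS^\gamma)\le Q(L)+\frac{M}{\gamma m}.
\]
Lemma~\ref{lem:count} gives $\FDR(\cS^\gamma)\le\alpha+\delta'/\gamma$ for every $m$.
\end{proof}

\end{document}
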